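# Confidence Intervals for (S, s) Inventory Policies over Long Horizons: A Sharp Threshold at Demand Ratio Two

Claude

*Autonomous unpublished manuscript*

We study how precisely $n$ seasons of demand data determine the optimal $(S,s)$ policy in Scarf's inventory problem when the effective horizon $H$ is long. Demands are independent and bounded, with densities of bounded variation that are bounded below on their supports. Costs are bounded above and away from zero. Suppose that in every period the largest possible demand is at least $r$ times the smallest. We show that uniformly valid confidence intervals for the reorder points, of expected length $O(n^{-1/2})$ regardless of the horizon, exist if and only if $r>2$. For $1<r<2$, the minimax length lies between the orders $\min\{1,H/\sqrt{n\log H}\}$ and $\min\{1,H/\sqrt n\}$. This lower bound survives any number of extra seasons censored a fixed distance below the maximal demand. One finite-sample interval, which does not require knowledge of $r$, attains both upper bounds. The upper bounds and the lower bound for $r<2$ also hold for an order-up-to level at which the cost grows quadratically.

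*Key words:* inventory management; confidence intervals; setup costs; minimax rates; demand censoring

## 1. Introduction

A decision-maker (DM) who estimates an inventory policy from past selling seasons needs to know how precise the estimate is. Ban (2020) posed this question for the model of Scarf (1960) and proposed asymptotic confidence intervals for the levels $(S_t,s_t)$. Zhang et al. (2020) corrected the limit theory by accounting for errors inherited from later periods. Both papers fix the number of periods $T$ and let the number of seasons $n$ grow.

A firm that reviews its stock daily has many more periods than seasons. We therefore ask: (Q1) when can the DM quote valid intervals whose length does not grow with the horizon? (Q2) When she cannot, how many seasons does she need, and do censored seasons help?

Both answers turn on whether the largest possible demand in a period exceeds twice the smallest. Sec. 2 describes the model. Sec. 3 shows that above this threshold the dynamic program forgets distant errors geometrically, even without discounting. Sec. 4 constructs the intervals and gives lower bounds. Sec. 5 treats the total cost.

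### 1.1. Summary of main contributions

Let $r$ be a lower bound on the ratio of the largest to the smallest demand in each period. Let $H=1+\alpha+\dots+\alpha^{T-1}$, where $\alpha$ is the discount factor. Under the assumptions of Sec. 2.2, the minimax expected length of a confidence interval for a reorder point obeys the following bounds, up to constants.

| Demand ratio | Lower bound | Upper bound |
|---|---|---|
| $r>2$ | $1/\sqrt n$ | $1/\sqrt n$ |
| $r=2$, $\alpha=1$ | $\min\{\sqrt{T/n},\,n^{-1/3}\}$ | $\min\{1,T/\sqrt n\}$ |
| $1<r<2$ | $\min\{1,H/\sqrt{n\log 2H}\}$ | $\min\{1,H/\sqrt n\}$ |

First, this locates the threshold exactly. The number of seasons needed for a fixed small length is bounded when $r>2$. It is quadratic in $H$, up to a logarithm, when $r<2$.

Second, the upper bounds are attained by an interval with finite-sample coverage. Its coverage requires neither densities nor unique minimizers. Its length is controlled by a structural result: for $r>2$, a fixed number of Bellman steps is a strict span contraction on the relevant class of $K$-convex functions.

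Third, for $r<2$ the lower bound exceeds $\sqrt{H/n}$, the order obtained by adding $H$ independent errors. Intervals of that order cannot be uniformly valid, however their variance is estimated.

### 1.2. Literature Review

The closest papers are Ban (2020) and Zhang et al. (2020). Their limit theorems concern a fixed instance, and they do not give minimax rates in the horizon.

Finite-sample work has mainly studied cost. Levi et al. (2007) give sample bounds without setup costs. Xie et al. (2024) prove that the per-period excess cost is horizon-free for base-stock policies and grows logarithmically for stationary $(S,s)$ policies. Qin et al. (2026) and Han et al. (2026) obtain sharp or nearly sharp rates under censoring, without setup costs. A small per-period cost gap does not locate an individual reorder point, which is our target.

Sec. 3 is related to work on forecast horizons, surveyed by Chand et al. (2002). Hordijk and Tijms (1974) prove convergence results for stationary $(S,s)$ models with discrete demand. Morton (1978) obtains geometrically converging bounds for nonstationary problems by allowing disposal. Alden and Smith (1992) control rolling-horizon errors through ergodicity coefficients. That mixing leads to forgetting is a classical idea, as is the persistence of alternating schedules in deterministic lot sizing. Our contribution is the support condition that forces mixing for all bounded nonstationary $(S,s)$ policies, together with its statistical sharpness.

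Our hard instances start from the model of Wagner and Whitin (1958). We analyze them with the moment-matching method of Lepski et al. (1999) and Cai and Low (2011), using the change of measure of Wu and Yang (2016).

### 1.3. Preliminaries

A dot denotes a right derivative, a prime denotes a second instance, and $\|\cdot\|$ is the supremum norm. The constants $c,C>0$ may change from line to line. They never depend on $n$, $T$, $t$ or $\alpha$. Proofs are in the Electronic Companion.

## 2. The Model

### 2.1. Dynamic Inventory Management Problem

In period $t=1,\dots,T$, the DM raises her inventory from $x$ to $y\ge x$ and pays $K$ if $y>x$. Demand $D_t$ then arrives, and shortages are backlogged. She pays $C_t(y,D_t)$, where
$$C_t(y,d)=b_t(d-y)^++h_t(y-d)^+ .$$
The discount factor is $\alpha\in(0,1]$. Unit ordering costs $c_t$ are absorbed by adding $c_t-\alpha c_{t+1}$ to $h_t$ and subtracting it from $b_t$, with $c_{T+1}=0$. Our assumptions refer to the adjusted rates.

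With $L_t(y)=\mathbb E C_t(y,D_t)$ and $V_{T+1}=0$, the Bellman equations are
$$G_t(y)=L_t(y)+\alpha\mathbb E V_{t+1}(y-D_t),\qquad V_t(x)=\min\Big\{G_t(x),\,K+\inf_{y\ge x}G_t(y)\Big\}.\tag{1}$$
Let $S_t$ be the smallest minimizer of $G_t$, and let $s_t$ be the smallest $y$ with $G_t(y)\le G_t(S_t)+K$. It is optimal to order up to $S_t$ exactly when $x<s_t$ (Scarf 1960).

### 2.2. Problem Assumptions

Fix $M\ge2$ and put $B=M+M^2$. Demands are independent, with distribution functions $F=(F_1,\dots,F_T)$.

1. *Costs.* The values $K,b_t,h_t$ are known and lie in $[1/M,M]$.
2. *The class $\mathcal Q$.* Each $D_t$ lies in $[0,M]$ and has mean at least $1/(4M)$.
3. *The class $\mathcal P_r$, $r>1$.* Each $D_t$ has a density supported on an interval $[\underline D_t,\bar D_t]\subset[0,M]$ with $\bar D_t\ge r\underline D_t$. The density is at least $1/M$ on this interval, and its total variation on $\mathbb R$ is at most $M$.

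The supports need not be known. Densities in $\mathcal P_r$ are at most $M$. Hence their supports have length at least $1/M$, their means are at least $1/(2M)$, and $\mathcal P_r\subset\mathcal Q$.

Because $G_t$ can have several minimizers, results on the precision of $S_t$ use a quantitative form of Ban's identifiability condition:
$$G_t(y)-G_t(S_t)\ge M^{-1}\min\{(y-S_t)^2,1\}\quad\text{for all }y.\tag{QG$_t$}$$
Results on $s_t$ do not need it.

### 2.3. Description of the Available Data

The DM observes the demands of $n\ge1$ independent seasons. Let $\hat F_t$ be their empirical distribution in period $t$. She may also have further independent censored seasons. In these she sees only $\min(D_t,x_t)$ and whether a stockout occurred, for nonrandom stocking levels $x_t$. These are Scenarios (a) and (b) of Ban (2020), with $n$ counting the uncensored seasons.

Fix $\delta\in(0,1/4]$. An interval is *honest* if it covers its target with probability at least $1-\delta$ for every $F\in\mathcal P_r$.

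## 3. Stability of $(S_t,s_t)_{t=1}^T$

**THEOREM 1 (Stability).** *Let $F\in\mathcal P_r$ and $F'\in\mathcal Q$ have the same costs, and put*
$$E_t=\sum_{u=t}^T\rho^{u-t}\|F_u-F'_u\|.$$
*With $\rho=\alpha$ and $C=C(r,M)$,*
$$\sup_{y\le B}|\dot G_t(y)-\dot G'_t(y)|\le CE_t,\qquad |s_t-s'_t|\le CE_t .$$
*If $F$ satisfies* (QG$_t$)*, then also $|S_t-S_t'|\le CE_t$. If $r>2$, all three bounds hold with a constant $\rho=\rho(r,M)<1$, for every $\alpha\in(0,1]$.*

In particular, when $r>2$, changing the demand laws after period $k$ moves $s_1$ by at most $C\rho^k$.

To see where the number two comes from, run two warehouses under the same policy. If their stock levels can meet, the difference between their starting points can be forgotten. Suppose they cannot meet. Whenever the lower warehouse overtakes the upper one by ordering, the gap between them must have been wide enough to absorb the full demand range since the previous overtaking. The lower of the two levels therefore gains at least $\bar D_t-\underline D_t$ per period. Under the smallest demands it loses only $\underline D_t$ per period. If $\bar D_t-2\underline D_t$ stays above a positive constant, that level grows without bound, which is impossible.

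## 4. Confidence intervals for the optimal policy

### 4.1. A finite-sample confidence interval

Put $\varepsilon_n=\sqrt{\log(6/\delta)/n}$ and
$$\mathcal B_t=\Big\{F'\in\mathcal Q:\ \frac1k\sum_{u=t}^{t+k-1}\|F'_u-\hat F_u\|\le\varepsilon_n\ \text{ for }k=1,\dots,T-t+1\Big\}.$$
Let $\mathcal I_t^s$ be the smallest closed interval containing $s_t(F')$ for all $F'\in\mathcal B_t$. Define $\mathcal I_t^S$ in the same way. An empty interval has length zero.

**THEOREM 2 (Coverage and length).** *For every $F\in\mathcal Q$ and all $n,T,t$, the intervals $\mathcal I_t^s$ and $\mathcal I_t^S$ jointly cover $s_t$ and $S_t$ with probability at least $1-\delta$. For $F\in\mathcal P_r$, with $C=C(r,M)$,*
$$\mathbb E|\mathcal I_t^s|\le\begin{cases}C\varepsilon_n,&r>2,\\ C\min\{1,H\varepsilon_n\},&1<r\le2.\end{cases}$$
*Under* (QG$_t$)*, the same bounds hold for $\mathcal I_t^S$.*

Replacing $\delta$ by $\delta/T$ gives a simultaneous band for all periods. The numerical study in Ban (2020) has demand support $[30,100]$, so it lies in the horizon-free regime.

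### 4.2. Lower bound below the threshold

**THEOREM 3 (Nearly quadratic data requirement).** *Let $1<r<2$, let $M$ be sufficiently large depending on $r$, and let $\iota>0$. There are $c,H_0>0$, depending only on $(r,\iota)$, with the following property. Whenever $H\ge H_0$, there are costs and demand supports such that, for every $n$, every honest interval $\mathcal I$ for $s_1$ satisfies*
$$\mathbb P_F\Big(|\mathcal I|\ge c\min\Big\{1,\frac H{\sqrt{n\log H}}\Big\}\Big)\ge\frac13$$
*for some $F\in\mathcal P_r$ with those supports. The interval may also use any number of censored seasons with $x_t\le\bar D_t-\iota$. The same statement holds for $S_1$, with $\mathcal P_r$ restricted throughout to instances satisfying* (QG$_1$)*.*

The construction has two ordering schedules that never merge, and $s_1$ depends on the difference of their costs. One schedule contains order $H$ ties between lot sizes. Each tie contributes the absolute value of an unknown parameter, so locating $s_1$ requires estimating a sum of many absolute values.

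### 4.3. Lower bound with constant costs

Theorem 3 uses periodic holding costs and demand supports. The threshold remains at two without these features and without ties.

**THEOREM 4 (Constant costs).** *Let $1<r\le2$ and $\alpha=1$, and let $M$ and $T$ be sufficiently large depending on $r$. There is an instance in $\mathcal P_r$ that has constant costs, has identically distributed demands before the last period, and satisfies* (QG$_t$) *for every $t$, at which the following holds. Every honest interval for $s_1$ based on $n$ uncensored seasons has, with probability at least $1/3$, length at least*
$$c\min\{\sqrt{T/n},\,1\}\ \text{ if }r<2,\qquad c\min\{\sqrt{T/n},\,n^{-1/3}\}\ \text{ if }r=2,$$
*where $c=c(r)>0$.*

### 4.4. The threshold

For uncensored data, define
$$\ell_r(n,T,\alpha)=\max_{t\le T}\ \sup_{\text{costs}}\ \inf_{\mathcal I\text{ honest for }s_t}\ \sup_{F\in\mathcal P_r}\mathbb E_F|\mathcal I|.$$

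**THEOREM 5 (Minimax length).** *Let $r>1$, and let $M$ be sufficiently large depending on $r$. Then $\ell_r$ satisfies the bounds in the table of Sec. 1.1, with constants depending only on $(r,M,\delta)$. In particular,*
$$\sup_{n,T,\alpha}\sqrt n\,\ell_r(n,T,\alpha)<\infty\quad\text{if and only if}\quad r>2 .$$

## 5. Implications on the Total Cost

Let $(\hat S_t,\hat s_t)_{t=1}^T$ solve (1) under the empirical laws. To stay in $\mathcal Q$, replace any empirical law with mean below $1/(4M)$ by the point mass at $M$. Let $\hat J(x)$ be the true expected cost of this policy from initial inventory $x$.

**PROPOSITION 1.** *Let $r>2$, and let $F\in\mathcal P_r$ satisfy* (QG$_t$) *for every $t$. For all $n,T,x$,*
$$\mathbb E\hat J(x)-V_1(x)\le C\big(H/n+1/\sqrt n\big).$$

After the first period, the loss is quadratic in the interval length. The bound does not require $n$ to be large relative to $T$.

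## 6. Conclusion

Within the classes studied here, horizon-free inference at the rate $n^{-1/2}$ is possible exactly when the demand ratio exceeds two. Below two, a single reorder point can require nearly $H^2$ uncensored seasons.

We have not closed the factor $\sqrt{\log H}$ for $r<2$, nor found the exact rate at $r=2$. Our constants are conservative and deteriorate as $r\downarrow2$. We also leave open the efficient computation of the endpoints in Sec. 4.1.

# Electronic Companion

## Appendix A: Proofs of results in Section 3

### A.1. Uniform bounds

A function $V$ is $K$-convex if $V(\lambda x+(1-\lambda)y)\le\lambda V(x)+(1-\lambda)(V(y)+K)$ for $x\le y$ and $\lambda\in[0,1]$. We use Scarf's theorem in the following form. Let $G$ be continuous, coercive and $K$-convex, and let $s$ be the smallest point with $G(s)\le K+\min G$. Then
$$\min\{G(x),K+\inf_{y\ge x}G(y)\}=G(\max\{x,s\}),$$
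and this function is $K$-convex.

Write $\mathcal T_t$ for the map $V_{t+1}\mapsto V_t$ in (1). Let $\mathcal V$ consist of the continuous $K$-convex functions that are constant on $(-\infty,-B]$, are nonincreasing on $(-\infty,0]$, and satisfy
$$V(x)\le K+V(y)\quad\text{for }x\le y.\tag{EC.1}$$
The set $\mathcal V$ is convex and contains zero.

**LEMMA EC.1.** *For laws in $\mathcal Q$, $\mathcal T_t$ maps $\mathcal V$ into itself. The optimal levels for any continuation function in $\mathcal V$ lie in $[-B,B]$. On $(-\infty,B]$, the functions $|\dot G_t|$ and $|\dot V_t|$ and the total variation of $\dot V_t$ are bounded by a constant $\Lambda=\Lambda(M)$.*

*Proof.* Let $V\in\mathcal V$ and $G=L_t+\alpha\mathbb EV(\cdot-D_t)$. Then $G$ is $K$-convex and decreases at rate at least $b_t$ on $(-\infty,0]$. By (EC.1), $G(y)\ge G(M)+h_t(y-M)-K$ for $y\ge M$. Hence $-K/b_t\le s\le S\le M+K/h_t$. Scarf's theorem gives every property of $\mathcal V$ for $\mathcal T_tV$ except (EC.1). That property follows from $\mathcal T_tV(x)\le K+\inf_{z\ge y}G(z)\le K+\mathcal T_tV(y)$.

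By induction the right derivatives exist, and
$$\dot G_t(y)=(b_t+h_t)F_t(y)-b_t+\alpha\mathbb E\dot V_{t+1}(y-D_t),\qquad\dot V_t=\dot G_t\,\mathbb I_{[s_t,\infty)}.\tag{EC.2}$$
Count the periods $u\ge t$ with $D_t+\dots+D_{u-1}\le2B$. Their demands total at most $2B+M$, so their expected number is at most $N_*=4M(2B+M)$. Since $\dot V_u$ vanishes below $-B$, iterating (EC.2) gives $|\dot G_t|\le\Lambda_1:=M(1+N_*)$ on $(-\infty,B]$.

The variation $\tau_t(y)$ of $\dot V_t$ on $(-\infty,y]$ vanishes for $y<-B$. For $y\le B$ it satisfies $\tau_t(y)\le\Lambda_1+2M+\mathbb E\tau_{t+1}(y-D_t)$. Thus $\tau_t(B)\le N_*(\Lambda_1+2M)$. $\square$

### A.2. Coupling and contraction

**LEMMA EC.2.** *Let $r>2$ and $F\in\mathcal P_r$. There are $J\in\mathbb N$ and $\beta>0$, depending only on $(r,M)$, with the following property. Consider two inventories that start period $t\le T-J$ at levels at most $B$ and follow the same $(S_k,s_k)$ policy, with all policy levels in $[-B,B]$. Their laws at the start of period $t+J+1$ are within total variation distance $1-\beta$.*

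*Proof.* Put $g=(1-2/r)/M$, so that $\bar D_k-2\underline D_k\ge g$. Let $\epsilon=g/6$ and $J>4B/g$. Let $Y_k,Y_k'\in[-B,B]$ be the levels after ordering. Call the inventories *close* at $k$ if $|Y_k-Y_k'|\le2\epsilon$. A simultaneous order makes them close.

*Step 1: a deterministic claim.* Partition each demand support into cells with lengths in $[\epsilon/2,\epsilon]$. For each inventory, period and cell, fix an arbitrary representative in that cell. We claim that some choice of demands among the representatives makes the inventories close at some $k\in[t,t+J]$.

Suppose not. Consider the *slow run*, in which both inventories always receive their smallest representatives. In the rest of this step, $Y_k,Y'_k$ refer to this run, and $X'_k$ is the second inventory's level before ordering.

Suppose $Y_k>Y_k'$ for $j\le k<u$. Let $A_k$ be the set of numbers $Y_j-d_j-\dots-d_{k-1}$, where each $d_i$ ranges over the first inventory's representatives. Consecutive elements of $A_k$ differ by at most $2\epsilon$. We show by induction that, for $j<k\le u$,
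$$\min A_k\ge s_k\quad\text{and}\quad\min A_k>X_k'.\tag{EC.3}$$

By the earlier cases, the first inventory places no order strictly between $j$ and $k$. So each element of $A_k$ is attainable as its level before ordering, while the second inventory stays on the slow run. Also $\max A_k>X'_k$, because $Y_{k-1}>Y'_{k-1}+2\epsilon$ and the two smallest representatives differ by at most $\epsilon$. There are two cases.

- If $X_k'<s_k$, an element of $A_k$ below $s_k$ would give a simultaneous order. Hence (EC.3) holds.
- If $X_k'\ge s_k$ and $\min A_k\le X_k'$, then $A_k$ has an element in $(X_k',X_k'+2\epsilon]$. With that element neither inventory orders, and they are close. Hence (EC.3) holds again.

The diameter of $A_u$ is at least $\sum_{i=j}^{u-1}(\bar D_i-\underline D_i-2\epsilon)$, and $X_u'\ge Y_j'-\sum_{i=j}^{u-1}(\underline D_i+\epsilon)$. Therefore
$$Y_u=\max A_u\ge\min\{Y_j,Y_j'\}+(u-j)g/2.\tag{EC.4}$$
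The same holds with the inventories interchanged.

Cut $[t,t+J]$ at the times when the upper inventory in the slow run changes identity. At each cut, the left side of (EC.4) is the new lower level. Adding the inequalities gives $B\ge-B+Jg/2$, a contradiction.

*Step 2: probability.* Draw all representatives independently from the conditional demand laws on their cells. By Step 1, the probabilities of becoming close, summed over all pairs of cell sequences, total at least one. With independent demands, each pair of cell sequences has probability at least $(\epsilon/2M)^{2J}$. So independent inventories become close with at least this probability.

At the first close time, the laws of the next levels overlap by at least $M^{-1}(M^{-1}-2\epsilon)\ge1/(2M^2)$. Couple that step maximally, and use common demands afterwards. We may take $\beta=(\epsilon/2M)^{2J}/(2M^2)$. $\square$

Let $\operatorname{osc}(V)$ be the supremum minus the infimum of $V$ on $(-\infty,B]$.

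**LEMMA EC.3.** *For $F\in\mathcal P_r$ and $U,U'\in\mathcal V$,*
$$\operatorname{osc}(\mathcal T_t\cdots\mathcal T_{t+k-1}U-\mathcal T_t\cdots\mathcal T_{t+k-1}U')\le C\rho^k\operatorname{osc}(U-U')$$
*with $\rho=\alpha$. If $r>2$, this holds with some $\rho(r,M)<1$.*

*Proof.* Let $U^\lambda=(1-\lambda)U+\lambda U'\in\mathcal V$ and $\phi_x(\lambda)=\mathcal T_t\cdots\mathcal T_{t+k-1}U^\lambda(x)$. By Lemma EC.1, for each $\lambda$ a single $(S,s)$ policy $\pi_\lambda$ with levels in $[-B,B]$ is optimal from all initial states. For $x\le B$, the function $\phi_x$ is thus a minimum of affine functions with bounded slopes. Wherever it is differentiable,
$$\dot\phi_x(\lambda)=\alpha^k\,\mathbb E_x^{\pi_\lambda}(U'-U)(X_{t+k}),$$
where $X_{t+k}$ is the inventory entering period $t+k$.

Hence $|\dot\phi_x-\dot\phi_{x'}|\le\alpha^k\operatorname{osc}(U-U')$ almost everywhere. Both expectations use the same policy. So for $r>2$, Lemma EC.2 supplies the extra factor $(1-\beta)^{\lfloor k/(J+1)\rfloor}$. Integrate over $\lambda\in[0,1]$. $\square$

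### A.3. The slope at the reorder point

**LEMMA EC.4.** *There is $\nu=\nu(M)\in(0,K/2]$ such that the following holds for $F\in\mathcal P_r$. If $-B\le x<S_t$ and $G_t(x)\ge G_t(S_t)+K-\nu$, then $\dot G_t(x)\le-\nu$.*

*Proof.* Drop the index $t$. We first bound three distances from below.

- Since $G(x)-G(S)\ge K/2$, we have $S-x\ge K/(2\Lambda)$.
- Since $\dot V_{t+1}\le0$ on $(-\infty,0)$, (EC.2) gives $0\le\dot G(S)\le-b+(b+h+\Lambda)F(S)$. Thus $S-\underline D\ge c$.
- By (EC.1), $L(S)-L(x)\le\nu$. For small $\nu$, convexity gives $\dot L(x)\le h/2$. Thus $1-F(x)\ge h/(2b+2h)$ and $\bar D-x\ge c$.

So $[x,S]$ meets the demand support in an interval whose length is bounded below. The density lower bound gives
$$L(S)-L(x)-\dot L(x)(S-x)=(b+h)\int_x^S(F(z)-F(x))\,dz\ge c_1,$$
with $c_1=c_1(M)>0$. Adding the $K$-convexity inequality for $G-L$ yields
$$\dot G(x)(S-x)\le K+G(S)-G(x)-c_1\le\nu-c_1 .$$
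Since $S-x\le2B$, the claim holds for small enough $\nu$. $\square$

### A.4. Proof of Theorem 1

Let $\epsilon_u=\|F_u-F_u'\|$. By Lemma EC.1 and integration by parts, $\operatorname{osc}(\mathcal T_uV'_{u+1}-\mathcal T'_uV'_{u+1})\le C\epsilon_u$. Apply Lemma EC.3 to each term of
$$V_t-V_t'=\sum_{u=t}^T\big[\mathcal T_t\cdots\mathcal T_{u-1}(\mathcal T_uV'_{u+1})-\mathcal T_t\cdots\mathcal T_{u-1}(\mathcal T_u'V'_{u+1})\big].$$
This gives $\operatorname{osc}(V_t-V_t')\le CE_t$.

Let $f_t$ be the density of $F_t$. For $y\le B$, (EC.2) gives
$$\begin{aligned}(\dot G_t-\dot G_t')(y)={}&(b_t+h_t)(F_t-F_t')(y)+\alpha\int(\dot V_{t+1}-\dot V_{t+1}')(y-z)f_t(z)\,dz\\&+\alpha\int\dot V_{t+1}'(y-z)\,d(F_t-F_t')(z).\end{aligned}$$
Integration by parts bounds the first integral by $M\operatorname{osc}(V_{t+1}-V'_{t+1})$ and the second by $\Lambda\epsilon_t$. This proves the derivative bound.

Put $p=G_t-\min G_t-K$, and define $p'$ likewise. The derivative bound gives $|p-p'|\le e:=CE_t$ on $[-B,B]$. By Lemma EC.4, $p(x)\ge\nu(s_t-x)$ for $-B\le x\le s_t$. Since $p'(s_t')=0$, we get $s_t'\ge s_t-e/\nu$.

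If $e\le\nu$, the same lemma shows that $p$ reaches $-e$ no later than $s_t+e/\nu$. Hence $s_t'\le s_t+e/\nu$. If $e>\nu$, use $|s_t-s_t'|\le2B$.

Finally, since $G'_t(S'_t)\le G'_t(S_t)$,
$$G_t(S_t')-G_t(S_t)\le CE_t|S_t'-S_t|.\tag{EC.5}$$
Under (QG$_t$), the left side is at least $(S_t'-S_t)^2/(4MB^2)$. $\square$

## Appendix B: Proofs of results in Section 4

### B.1. Proof of Theorem 2

The variables $Z_u=\sqrt n\|\hat F_u-F_u\|$ are independent. They satisfy $\mathbb P(Z_u>z)\le2e^{-2z^2}$ (Massart 1990), so $\mathbb Ee^{Z_u^2}\le3$.

If the average of $k$ of them exceeds $z=\sqrt{\log(6/\delta)}$, their sum of squares exceeds $kz^2$. By Markov's inequality, this has probability at most $(\delta/2)^k$. Summing over $k$ gives $\mathbb P(F\notin\mathcal B_t)\le\delta$.

The weights $\rho^{u-t}$ are nonincreasing. Summation by parts therefore gives, for every $F'\in\mathcal B_t$,
$$E_t\le\sum_{u=t}^T\rho^{u-t}\big(\varepsilon_n+Z_u/\sqrt n\big).$$
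Now use Theorem 1, the bound $\mathbb EZ_u\le\sqrt{\log3}$, and the fact that all levels lie in $[-B,B]$. $\square$

### B.2. A deterministic template

Set $K=8$. A *template* specifies demands $d_t$, holding rates $h_t^0$, numbers $w_t$, and a set $\mathcal A$ of arcs. An arc $(t,u)$ stands for an order in period $t$ that lasts until period $u$. The template consists of zero or more identical *blocks*, followed by a *tail* of at least three periods.

A block has odd length $P$, large enough that $q=3^{-1/(P-9)}\in[3/4,1)$. With $d_{P+1}=1$, its data are as follows.

| Position $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $9,\dots,P$ |
|---|---|---|---|---|---|---|---|---|---|
| $d_t$ | 1 | 1 | 1 | 1 | 1 | 2 | 2 | 3 | $3q^{t-9}$ |
| $h^0_t$ | 4 | 5 | 3 | 1 | 1 | 3/2 | 4/3 | 4/3 | $4/d_{t+1}$ |
| $w_t$ | 6 | 6 | 7 | 4 | 4 | 5 | 6 | 6 | 6 |

Its arcs are $(3,6)$, $(4,7)$, $(5,8)$, and $(t,t+2)$ for $t\ne4,5$.

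In the tail, $(d_t,h_t^0,w_t)=(1,4,6)$, except that $d_T=3/2$ and $w_T=8$. Its arcs are $(t,t+2)$ for $t<T$, and $(T,T+1)$.

Define
$$Q_{tu}=\sum_{j=t}^{u-1}d_j,\qquad\bar h_{tu}=\sum_{j=t}^{u-1}h^0_j,\qquad R(t,u)=8+\sum_{j=t}^{u-1}(d_j\bar h_{tj}-w_j).$$
For $t<u$ we have
$$R(t,u)=0\ \text{ on }\mathcal A,\qquad R(t,u)\ge1\ \text{ otherwise}.\tag{EC.6}$$
Indeed, the first six positions give the following values.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $R(t,t+1)$ | 2 | 2 | 1 | 4 | 4 | 3 |
| $R(t,t+2)$ | 0 | 0 | 0 | 1 | 1 | 0 |
| $R(t,t+3)$ | 2 | 4 | 0 | 0 | 0 | 5/2 |
| $R(t,t+4)$ | 10 | 9 | 5 | 1 | 11/2 | 9 |

For every other $t<T$, the first three values, where defined, are $2$, $0$, and a number at least $4q-2\ge1$. Also $R(T,T+1)=0$. These entries and the monotonicity of $\bar h_{tj}$ in $t$ show that $d_j\bar h_{tj}\ge w_j$ whenever $j\ge t+3$. This proves (EC.6).

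### B.3. Persistence under random demand

Fix $b\ge200$. Call an instance *$\eta$-close* to the template if $K=8$, $b_t=b$, all demands lie in $[1/2,3]$, and
$$1-\alpha\le\eta,\qquad|h_t-h_t^0|\le\eta,\qquad\mathbb E|D_t-d_t|\le\eta .$$
Put $W_t=K+\min G_t$, $W_{T+1}=0$, and $\Delta_t=W_t-\alpha W_{t+1}$. For an arc $(t,u)$, let
$$\Gamma_{tu}(y)=\sum_{j=t}^{u-1}\alpha^{j-t}\mathbb EC_j(y,D_t+\dots+D_j),\qquad\gamma_{tu}=K+\min\Gamma_{tu}.$$
The *window* of the arc is the open interval of radius $1/b$ around $Q_{tu}$.

**LEMMA EC.5.** *There is $\eta_0=\eta_0(b)>0$ with the following property. Suppose an instance is $\eta_0$-close and $|\Delta_u-w_u|\le\eta_0$ for $t<u\le T$.*

*(a) We have $|s_t-d_t+w_t/b|\le1/(2b)$. Outside the windows of the arcs leaving $t$, $G_t$ exceeds its value at each of their centers by at least $1/(2b)$.*

*(b) Suppose also that $D_j\in[d_j/r,d_j]$ for all $j$, and that*
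$$(1-1/r)Q_{tu}\le d_u-10/b\quad\text{for }(t,u)\in\mathcal A,\ u\le T.\tag{EC.7}$$
*Then $G_t=\Gamma_{tu}+\alpha^{u-t}W_u$ on the window of $(t,u)$, and*
$$\Delta_t=\min_{u:(t,u)\in\mathcal A}\Big\{\gamma_{tu}-\sum_{j=t+1}^{u-1}\alpha^{j-t}\Delta_j\Big\}.\tag{EC.8}$$

*Proof.* Take $\eta_0\le1/2$. By (EC.1), $G_t(y)\ge G_t(3)+1/2$ for $y\ge20$. So it suffices to consider $y\le20$.

*Step 1: the template.* Use a superscript $0$ for the undiscounted deterministic instance, and put $v_t=w_t+\dots+w_T$. We show by backward induction that $W_t^0=v_t$ and $s_t^0=d_t-w_t/b$.

Assume this after period $t$. For $y\le d_t$, we have $G_t^0(y)=b(d_t-y)+v_{t+1}$. For $y=Q_{tu}+x$, with $t<u\le T$ and $0\le x\le d_u$, no order is placed before period $u$. Consequently,
$$G_t^0(y)-v_t+8=\min\{R(t,u)+\bar h_{tu}x,\ R(t,u+1)+(b-\bar h_{tu})(d_u-x)\}.$$
For $u=T+1$ and $x\ge0$, only the first expression is present.

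Here $1\le\bar h_{tu}\le100$. By (EC.6), $G_t^0-v_t+8$ vanishes at the window centers. Elsewhere it is at least the smaller of $1$ and the distance to the nearest center. This completes the induction. It also shows that $G^0_t$ and $V_t^0$ are $b$-Lipschitz on $(-\infty,20]$.

*Step 2: part (a).* Assume inductively that (a) holds for $u>t$. Then $z_u=d_u-2/b$ lies between the reorder point and the order-up-to level in both instances. So $V_u=\min\{G_u,W_u\}$ on $(-\infty,z_u]$ and $V_u=G_u$ above $z_u$, and likewise for the template. Let
$$e_u=|(G_u-\alpha W_{u+1})-(G_u^0-v_{u+1})|,\qquad\tilde e_u=|(V_u-W_u)-(V_u^0-v_u)|.$$
For $u>t$, we have $\tilde e_u\le e_u+\eta_0$, and $\tilde e_u$ vanishes on $(-\infty,0]$. Also $\tilde e_{T+1}=0$. By (1),
$$e_u(y)\le\mathbb E\tilde e_{u+1}(y-D_u)+C(b)\eta_0\qquad(y\le20).$$
Each demand is at least $1/2$, so the recursion ends within 40 steps. Thus $e_t\le C(b)\eta_0$ on $(-\infty,20]$, and Step 1 gives (a) for small $\eta_0$.

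*Step 3: part (b).* Start from $y$ in the closed window of $(t,u)$. In a period $j$ with $t<j<u$, the inventory is at least $d_j-1/b>s_j$. In period $u\le T$, it is at most $d_u-9/b<s_u$, by (EC.7). So the next order is placed exactly at $u$, and $G_t(y)=\Gamma_{tu}(y)+\alpha^{u-t}W_u$.

By (a), the convex function $\Gamma_{tu}$ has its global minimum inside the window. Hence $W_t=\min_u\{\gamma_{tu}+\alpha^{u-t}W_u\}$, which is (EC.8). $\square$

We record two consequences. First, under the support conditions of (b), suppose the numbers defined by (EC.8) all stay within $\eta_0$ of $w_t$. Backward induction then shows that they are the true $\Delta_t$.

Second, in the setting of (a), let $d_t=1$ and $t<T$. Then $y-D_t\le1/2<s_{t+1}$ for $y\le1$, so
$$G_t(y)=L_t(y)+\alpha W_{t+1}\ \ (y\le1),\qquad s_t=\min\{y:L_t(y)\le\Delta_t\}.\tag{EC.9}$$

Below we use the law
$$\mathsf N(d,\eta)=(1-\eta)\,\mathrm{Unif}[d-\eta,d]+\eta\,\mathrm{Unif}[d/r,d].$$
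For small $\eta$, it has support ratio $r$ and satisfies $\mathbb E|D-d|\le2\eta$.

### B.4. Two priors

The following is a version of the construction of Wu and Yang (2016).

**LEMMA EC.6.** *For $k\in\mathbb N$ and $\epsilon>0$, there are two symmetric laws on $[-10k\epsilon,10k\epsilon]$ with equal moments up to order $k$, second moment $\epsilon^2$, and $\mathbb E_0|\theta|-\mathbb E_1|\theta|\ge\epsilon/4$.*

*Proof.* Let $a=1/(100k^2)$. Suppose a polynomial $p$ of degree at most $k$ is within $a^{-1/2}/8$ of $x^{-1/2}$ on $[a,1]$. Then $p(a)-p(4a)\ge a^{-1/2}/4$. But Markov's polynomial inequality, $\|\dot p\|\le2k^2\|p\|/(1-a)$ on $[a,1]$, bounds this difference by $0.07a^{-1/2}$. So no such $p$ exists.

By Hahn–Banach duality, there are probability measures $\mu_0,\mu_1$ on $[a,1]$ with equal moments up to order $k$ and $\int x^{-1/2}d(\mu_0-\mu_1)\ge a^{-1/2}/4$. Let $U$ have law $(a/x)\mu_i(dx)$, with the remaining mass at zero. Take $\theta=\pm\epsilon\sqrt{U/a}$ with a fair sign. $\square$

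### B.5. Proof of Theorem 3

Every arc ending by period $T$ satisfies $Q_{tu}\le2q^{-2}d_u$. Since $r<2$, we can choose $P$ so that $2(1-1/r)q^{-2}<1$. Then choose $b$ so that (EC.7) holds. Use $\lfloor(T-3)/P\rfloor$ blocks, so the tail has at most $P+2$ periods.

Give $D_t$ the law $\mathsf N(d_t,\eta)$, except that position 5 of each block has law $\mathsf N(1,\eta^2)$. The small constant $\eta$ depends only on $r$, as do the constants in $O(\eta)$. Since $H\le1/(1-\alpha)$, taking $H_0\ge1/\eta$ ensures $1-\alpha\le\eta$. We may assume $\iota\le\eta^2$.

*Step 1: exact ties.* Consider three paths through a block:
$$\begin{aligned}&1\to3\to5\to8\to10\to\dots\to P+1,\\&1\to3\to6\to8\to10\to\dots\to P+1,\\&2\to4\to7\to9\to\dots\to P+2.\end{aligned}$$
Let $a_1,a_2,a_3$ be the sums of $\alpha^{t-1}\gamma_{tu}$ along them. In the template all three equal $w_1+\dots+w_P$.

Vary only $h_5$ and $h_8$, identically in all blocks. Since $\gamma_{tu}=8+\sum_{j=t}^{u-1}d_j(h_t+\dots+h_{j-1})+O(\eta)$,
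$$\begin{aligned}a_1-a_2&=4(h_5-1)+O(\eta),\\a_2-a_3-6(1-\alpha^P)&=3(h_8-\tfrac43)-2(h_5-1)+O(\eta).\end{aligned}$$
The left sides are continuous, and the linear part is invertible. By Brouwer's theorem, both left sides vanish for some $(h_5,h_8)$ within $O(\eta)$ of $(1,4/3)$. Fix these costs.

*Step 2: a kink.* Let $\varphi$ equal $1$ on $(1-\iota/2,1]$, equal $-1$ on $(1-\iota,1-\iota/2]$, and vanish elsewhere. Add $\theta\varphi$ to the density at position 5. This leaves the law of every censored season unchanged.

Let $(t,u)$ be an arc with $t\le5<u$, and let $y^*=Q_{tu}+O(\eta)$ minimize the unperturbed $\Gamma_{tu}$. From $y^*$, a shortage is possible only in period $u-1$. The first-order condition keeps its probability away from $0$ and $1$. So the total demand of the arc has density bounded below near $y^*$, and $\Gamma_{tu}$ grows quadratically there.

The perturbation adds $\theta$ times a Lipschitz function to $\Gamma_{tu}$. Hence
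$$\gamma_{tu}(\theta)=\gamma_{tu}(0)+\theta\int\psi_{tu}\varphi+O(\theta^2),\tag{EC.10}$$
where $\psi_{tu}(z)$ is the expected cost along the arc from $y^*$, given $D_5=z$.

Increasing $D_5$ has the same effect on periods $5,\dots,u-1$ as decreasing $y$. Since $\dot\Gamma_{tu}(y^*)=0$,
$$\mathbb E\dot\psi_{tu}(D_5)=\sum_{j=t}^4\alpha^{j-t}h_j .$$
This equals $4+O(\eta)$ for $(3,6)$ and $0$ for $(5,8)$.

The sum of the arc's other demands has density at most $2/\eta$, so $\dot\psi_{tu}$ is $O(1/\eta)$-Lipschitz. On the support of $\varphi$, we have $\mathbb E|z-D_5|\le3\eta^2$. Therefore $\alpha^2\dot\psi_{36}-\alpha^4\dot\psi_{58}=4+O(\eta)\ge1$ there. So the derivatives of $a_1$ and $a_2$ at $\theta=0$ differ by at least $\iota^2/4$, and
$$g(\theta):=\min\{a_1,a_2\}-a_3-6(1-\alpha^P)=\lambda\theta-\kappa|\theta|+O(\theta^2).\tag{EC.11}$$
Here $\kappa\ge\iota^2/8$ and $|g(\theta)|\le C|\theta|$.

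*Step 3: accumulation.* Use a parameter $\theta_i$ in block $i$, with $\theta_i=0$ for $i>N:=\lfloor H/(2P)\rfloor$. Let $\Delta^{(i)}$ be the solution of (EC.8) at the first position of block $i$. Following the three paths gives
$$\Delta^{(i)}-6=g(\theta_i)+\alpha^P(\Delta^{(i+1)}-6).$$

In the tail, (EC.8) gives $\Delta_t=w_t+O(\eta)$. Inside block $i$, it gives
$$|\Delta_t-w_t|\le C(r)\big(\eta+|\theta_i|+|\Delta^{(i+1)}-6|\big).$$
For small $\eta$, Lemma EC.5 therefore applies in every period whenever $\sum_i|\theta_i|\le\eta$. Call such $\theta$ *admissible*. These instances lie in $\mathcal P_r$ for $M$ large depending on $r$, and
$$\Delta_1=\text{constant}+\sum_{i=1}^N\alpha^{P(i-1)}g(\theta_i).\tag{EC.12}$$
The weights lie in $[1/2,1]$, by Bernoulli's inequality.

The function $L_1$ is $b$-Lipschitz and does not depend on $\theta$. By (EC.9), $s_1$ is a monotone function of $\Delta_1$, and changing $\Delta_1$ by $x$ moves $s_1$ by at least $|x|/b$.

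*Step 4: indistinguishable priors.* Let $k=\lceil\log(10N)\rceil$ and $\epsilon=c_0\min\{1/N,1/\sqrt{nk}\}$. Draw $\theta_1,\dots,\theta_N$ independently from one of the two laws of Lemma EC.6. Put $\tau=10k\epsilon$. For small $c_0$, we have $\tau\le1$ and $n\tau^2\le e^{-3}k$.

Let $f$ be the unperturbed density at position 5, and put $\sigma^2=\int\varphi^2/f\le1$. Let $p_0,p_1$ be the two mixture densities of the $n$ observations from one perturbed period. Expanding $(1+\theta\theta'\sigma^2)^n$ gives
$$\int\frac{(p_0-p_1)^2}{f^{\otimes n}}=\sum_{j>k}\binom nj\sigma^{2j}(\mathbb E_0\theta^j-\mathbb E_1\theta^j)^2\le4\sum_{j>k}\Big(\frac{en\tau^2}j\Big)^j\le e^{-2k}.$$
So the two laws of the entire data set are within total variation distance $Ne^{-k}/2\le0.05$.

Under either prior, $\mathbb E\sum_i|\theta_i|\le c_0$. Thus $\theta$ is admissible with probability at least $0.99$ for small $c_0$. By (EC.11), the two means of the sum in (EC.12) differ by at least $cN\epsilon$. Its variances are at most $CN\epsilon^2$.

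Take $H_0$ large, and apply Chebyshev's inequality and Step 3. We obtain numbers $z_0<z_1$ with $z_1-z_0\ge cN\epsilon$ such that, after relabeling the priors if needed:

- under prior 0, $\theta$ is admissible and $s_1\le z_0$ with probability at least $0.98$;
- under prior 1, $\theta$ is admissible and $s_1\ge z_1$ with probability at least $0.98$.

An honest interval therefore meets $(-\infty,z_0]$ with probability at least $0.73$ under prior 0. It meets $[z_1,\infty)$ with probability at least $0.73$ under prior 1, and hence at least $0.68$ under prior 0. So under prior 0, with probability at least $0.39$, $\theta$ is admissible and $|\mathcal I|\ge z_1-z_0$. Some admissible $\theta$ thus gives probability above $1/3$. Since $N\epsilon\ge c\min\{1,H/\sqrt{n\log H}\}$, this proves the claim for $s_1$.

*Step 5: the order-up-to level.* Use the construction with $T-1$ periods, and prepend a period 0. Let $D_0$ be uniform on $[a,a+2]$, where $a=2/(r-1)$. Put
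$$A=36b^2,\qquad b_0=A(\tfrac12-\tfrac1b),\qquad h_0=A-b_0 .$$
Then $L_0$ is minimized at $y_0=a+1-2/b$, and $L_0(y)\ge L_0(y_0)+9$ for $|y-y_0|\ge1/b$. We have $V_1\ge W_1-8$ everywhere and $V_1\le W_1$ on $(-\infty,1]$. Hence $G_0(y)\ge G_0(y_0)+1$ for these $y$.

For $|y-y_0|\le1/b$, we have $y-a-2<s_1<y-a\le1$. By (EC.9),
$$2\dot G_0(y)=A(y-y_0)+\alpha\big(L_1(y-a)-\Delta_1\big).$$
The right side has slope between $A-b$ and $A+b$. So (QG$_0$) holds for large $M$, and $S_0$ increases in $\Delta_1$ at rate at least $\alpha/(A+b)$. Step 4 now applies to $S_0$. Renumber the periods. $\square$

### B.6. Proof of Theorem 4

Use the template with no blocks, so that $K=8$, $h_t=4$ and $b_t=b$. The demands before period $T$ will have a common law. For $t\le T-2$, write $\Gamma=\Gamma_{t,t+2}$, $S=\arg\min\Gamma$, and $\gamma=K+\Gamma(S)$. Near $2$,
$$\Gamma(y)=4(y-\mathbb ED_t)+\mathbb EC_{t+1}(y,D_t+D_{t+1}).\tag{EC.13}$$

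We compare a reference instance with an alternative. Let $m\le T-2$ be even. The alternative adds $\theta\varphi$ to the densities in periods $1,3,\dots,m-1$, where $\theta>0$ and $\varphi$ is as in B.5 with $\iota=\eta$. Let $\Gamma_t^\theta$ be the resulting arc function, and let $e_t$ be the change in $\Delta_t$. Thus $e_t=0$ for $t\ge m$.

*Step 1: the case $r<2$.* Choose $b$ to satisfy (EC.7), and use the reference laws $\mathsf N(d_t,\eta)$. For $t\le T-2$, (EC.8) reads $\Delta_t+\Delta_{t+1}=\gamma$. So $\Delta_t=w_t+O(\eta)$ for all $t$, and Lemma EC.5 applies. Its two parts give (QG$_t$), since each arc function grows quadratically at its minimizer.

While the $e_u$ remain small, the argument for (EC.10) gives
$$e_t+e_{t+1}=\Gamma_t^\theta(S)-\Gamma(S)+O(\theta^2).\tag{EC.14}$$

*Step 2: the case $r=2$.* Take $b=200$. Before period $T$, use the law
$$(1-\eta)\,\mathrm{Unif}[1-\eta,1]+\eta\,\mathrm{Unif}[\bar d/2,\bar d].$$
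Let $s$ be the smallest solution of $L_t(s)=\gamma/2$. Both $S=2+O(\eta)$ and $s=1-6/b+O(\eta)$ are continuous in $\bar d$. By the intermediate value theorem, we can choose $\bar d=1+6/b+O(\eta)$ with $\bar d=S-s$.

In period $T$, use $\mathsf N(3/2,\eta)$ scaled by a factor $\xi$ near one. Then $\Delta_{T-1}=6\xi+O(\eta)$ is continuous in $\xi$. Choose $\xi=1+O(\eta)$ so that $\Delta_{T-1}=\gamma/2$. By (EC.9), $s_{T-1}=s$.

Let $t\le T-2$, and suppose Lemma EC.5(a) applies from period $t$ on. For $|y-2|\le1/b$, put
$$z=|y-S|+|s_{t+1}-s|+|s_{t+2}-s|,$$
omitting the last term if $t+2=T$. Then $z<4/b$.

The formula $G_t=\Gamma_t^\theta+W_{t+2}$ can fail only through an order in period $t+1$ or the absence of one in period $t+2$. By the Lipschitz bound of Lemma EC.1 and the identity $\bar d=S-s$,
$$|G_t(y)-\Gamma_t^\theta(y)-W_{t+2}|\le C\,\mathbb E(z+D_t-\bar d)^++C\,\mathbb E(z+\bar d/2-D_t)^+\le C\eta z^2.\tag{EC.15}$$
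The last step holds because the density is at most $2\eta$ within $4/b$ of either endpoint. These constants do not depend on $\eta$.

Next, $\mathbb P(D_t+D_{t+1}>S)=8/(b+4)$ in the reference instance. Up to a mixture component of mass at most $2\eta$, this sum is triangular on $[2-2\eta,2]$. Hence $|\dot\Gamma(y)|\ge c\min\{1,|y-S|/\eta\}$ on the window. So $\Gamma(y)-\Gamma(S)\ge c(y-S)^2$ there, with $c$ independent of $\eta$. Fix $\eta$ so small that this growth dominates the $(y-S)^2$ term in (EC.15).

For the reference instance, backward induction now gives $S_t=S$, $\Delta_t=\gamma/2$, $s_t=s$ and (QG$_t$) for $t\le T-2$. In the last two periods no further order is placed from the window. There $G_t$ equals its arc function, so (QG$_t$) holds as well.

For the alternative, (EC.9) gives $|s_u-s|\le C(|e_u|+\theta)$ for $u<T$. Minimizing in (EC.15) gives
$$e_t+e_{t+1}=\Gamma_t^\theta(S)-\Gamma(S)+O(\theta^2+e_{t+1}^2+e_{t+2}^2).\tag{EC.16}$$

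*Step 3: accumulation.* Put $\mu=\int z\varphi(z)\,dz>0$. By (EC.13), there is a constant $\lambda$ such that, for $t<m$,
$$\Gamma_t^\theta(S)-\Gamma(S)=\begin{cases}\theta(\lambda-4\mu),&t\text{ odd},\\ \theta\lambda,&t\text{ even}.\end{cases}$$

Choose $m$ above a large constant and of order $\min\{T,n\}$ if $r<2$, or of order $\min\{T,n^{1/3}\}$ if $r=2$. Put $\theta=c_0/\sqrt{nm}$. Then $m\theta=O(c_0)$ in both cases, and $m^2\theta=O(c_0)$ when $r=2$.

Take alternating sums in (EC.14) or (EC.16). For small $c_0$, backward induction gives $|e_t|\le Cm\theta$. This keeps Lemma EC.5 applicable and makes the total error $O(c_0m\theta)$. Therefore
$$e_1=\theta(\lambda-2\mu m)+O(c_0m\theta).$$
Since $L_1$ changes by $O(\theta)$, (EC.9) shows that $s_1$ moves by at least $cm\theta$, which is of order $\sqrt{m/n}$.

The chi-square divergence between the two data laws is at most $(1+\theta^2)^{nm}-1\le e^{c_0^2}-1$. For small $c_0$, their total variation distance is at most $1/6$. Under the reference law, an honest interval then contains both values of $s_1$ with probability at least $1/3$. $\square$

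### B.7. Proof of Theorem 5

The upper bounds are Theorem 2. For large horizons and $r\le2$, the lower bounds are Theorems 3 and 4. The remaining cases follow from $\ell_r\ge c/\sqrt n$, which we now prove.

Take $D_T$ uniform on $[0,1]$, with $b_T=h_T=1$ and $K=1/16$. Then $S_T=1/2$ and $s_T=1/4$. Add $\theta$ to the density on $(0.3,0.35]$, and subtract it on $(0.35,0.4]$. The minimizer stays at $1/2$, and the reorder point now solves
$$(s_T-\tfrac12)^2=\tfrac1{16}+\tfrac{\theta}{200}.$$
Take $\theta=c_0/\sqrt n$, and argue as at the end of B.6.

For the final assertion with $r\le2$, take $\alpha=1$ and $n=T^3$. The lower bounds give $\sqrt n\,\ell_r\ge c\sqrt T$, which is unbounded. $\square$

## Appendix C: Proofs of results in Section 5

### C.1. Proof of Proposition 1

An empirical law is replaced only if $\|\hat F_u-F_u\|\ge1/(4M^2)$. So replacement multiplies its error by at most $4M^2$. Apply Theorem 1 with $F'$ equal to the modified empirical laws. Since $\rho<1$, Minkowski's inequality gives $\mathbb EE_t^2\le C/n$.

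Condition on the data. Let $X_t$ and $Y_t$ be the levels before and after ordering under the estimated policy. Telescoping (1) gives
$$\hat J(x)-V_1(x)=\sum_{t=1}^T\alpha^{t-1}\mathbb E\big[K\mathbb I(Y_t>X_t)+G_t(Y_t)-V_t(X_t)\big].$$
The expression in brackets is at most
$$G_t(\hat S_t)-G_t(S_t)+\Lambda|\hat s_t-s_t|\,\mathbb I(X_t\text{ lies between }s_t\text{ and }\hat s_t).$$
The first difference is at most $CE_t^2$, by (EC.5) and Theorem 1. For $t\ge2$, $X_t$ has density at most $M$, so the last term has conditional expectation at most $CE_t^2$. For $t=1$, it is at most $CE_1$. Taking expectations over the data and summing over $t$ proves the bound. $\square$
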